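# Multi-task Learning with Sparse Noisy Images: Minimax Rates without the Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-corrected scalar-on-image regression exploits the wavelet sparsity of the coefficient image, and it relies on validation data for the noise covariance. We show that wavelet sparsity of the *predictor* images can replace validation data and permits polynomially faster rates. We study $M$ independent data sources with $n$ subjects each and $k$ shared active coefficients out of $p$. The image noise is Gaussian, with unknown unstructured covariance and coordinate variances at most $\sigma^2$. The images are sub-Gaussian. Their wavelet coefficients are nonzero with probability at most $\pi$, have covariance eigenvalues of order $\pi a^2$, and have linear pairwise regressions. For small $\pi$, and above an explicit sample size that is linear in $k$ up to logarithms, the minimax squared error is
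$$\frac{\tau^2k\{1+M^{-1}\log(p/k)\}}{n\,a^2\pi^{\alpha(r)}},\qquad r=\frac{a^2}{2\sigma^2\log(1/\pi)} .$$
Here $\tau$ is the residual scale, and the explicit exponent $\alpha(r)$ falls from 2 to 1 as $r$ rises from 0 to 1. The bounds match up to constants for $r>1$ and up to a factor $\log^4(1/\pi)$ otherwise. Thus the rate for clean images with error scale $\tau$ is attainable when $r>1$ and is missed by a polynomial factor when $r<1$. A nearly linear-time algorithm attains the upper bound without knowing the noise covariance, while the lower bound holds even when it is known. Corrected least squares has exponent 2 at every $r$, even when given the covariance and the support.

## 1 Introduction

Brain images are increasingly used to predict cognitive and clinical outcomes. A common strategy expands the images and the coefficient function in a wavelet basis and fits a sparse linear model (Reiss et al., 2015). Ma and Kundu (2021) extended this strategy to several related data sources with noisy images. Their estimator subtracts the noise covariance from each Gram matrix and couples the sources through a grouped penalty. They estimate the covariance from repeated scans of healthy controls, and they note that the method is best suited to studies with a sizeable validation sample.

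The standard high-dimensional corrections share two features of this approach: they use second moments, and they need outside information about the noise (Loh and Wainwright, 2012; Belloni et al., 2017; Datta and Zou, 2017). Belloni et al. (2017) showed that such a correction is minimax, through a lower bound for Gaussian covariates. The recent prediction theory of Dang et al. (2027) also concerns Gaussian covariates. Other approaches to an unknown error law borrow replicates from another study (Zhao et al., 2026), compare environments with a common coefficient (Rothenhäusler et al., 2019), or start from supplied instruments (Gautier and Rose, 2021).

An older literature shows that non-Gaussian covariates can identify the slope with no outside information (Reiersøl, 1950; Ben-Moshe, 2021). Estimators are available from higher moments (Dagenais and Dagenais, 1997) and from more general nonlinear statistics (Spiegelman, 1979; Bickel and Ritov, 1987). Those results hold the dimension and the covariate law fixed. They do not cover $p\gg n$, and they do not compare rates as the covariates become sparse.

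That comparison matters for images. Most fine-scale wavelet coefficients of an image are negligible, and a few, located at edges, are large (Crouse et al., 1998; Portilla et al., 2003). Such a coefficient can have a variance far below the noise variance and yet be clearly visible whenever it is active. A second-moment correction sees only the variance.

In this article we determine how much can be learned from sparse images in Gaussian noise. We soft-threshold each subject's image and subtract a term computed with the help of a second, unrelated subject. The result is a valid instrument whatever the noise covariance. We then use these instruments in a projected iteration that pools the data sources.

There are three contributions. First, we bound the error for sub-Gaussian images with well-conditioned covariance and linear pairwise regressions, allowing $p\gg n$ and using no validation data. Second, for sparse images in this class we find the minimax exponent at every contrast $r$, with a sharp transition at $r=1$. Knowledge of the noise covariance does not improve this exponent, and moment correction misses it at every $r$. Third, at high contrast we replace the linearity condition by a Gaussian scale mixture model, and we remove it altogether when $r$ exceeds a multiple of $k$.

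Several ingredients are borrowed. Soft thresholding is due to Donoho and Johnstone (1994). Making a denoiser divergence-free in expectation appears in Ma and Ping (2017) and Tachella et al. (2025), and the same mechanism underlies the classical cubic instrument. The exponent $\alpha$ is the one that governs detection of sparse normal mixtures (Ingster, 1997; Donoho and Jin, 2004). The iteration is a form of hard thresholding with an enlarged support (Jain et al., 2014).

Section 2 develops the estimator, Section 3 gives the minimax theory for sparse images, and Section 4 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2 Multi-task learning without the noise covariance

Let $c_{mi}\in\mathbb R^p$ hold the wavelet coefficients of the true image of subject $i$ in source $m$. We observe only $(w_{mi},y_{mi})$, where
$$y_{mi}=c_{mi}^T\eta_m+\epsilon_{mi},\qquad w_{mi}=c_{mi}+u_{mi},\qquad i\le n,\ m\le M.$$
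The triples $(c_{mi},u_{mi},\epsilon_{mi})$ are independent, and identically distributed within a source. The $p\times M$ matrix $\eta=(\eta_1,\dots,\eta_M)$ has at most $k$ nonzero rows, and $p\ge2^{10}k$. The loss is
$$\mathcal L(\hat\eta)=M^{-1}\sum_m\|\hat\eta_m-\eta_m\|^2 ,$$
where $\|\cdot\|$ is the Euclidean norm (entrywise for $p\times M$ matrices). We drop $m$ and $i$ where possible. A vector $z$ is $L$-sub-Gaussian if $E\exp(v^Tz)\le\exp(L^2\|v\|^2/2)$ for all $v$. The following conditions apply to each source, and the laws may differ between sources.

*(C1)* The vector $c$ is centered, with covariance $\lambda I\preceq\Sigma\preceq K\lambda I$. The observed vector $w$ is $L$-sub-Gaussian.

*(C2)* The noise $u$ is centered Gaussian and independent of $c$, with arbitrary covariance $\Sigma_u$. The error is $\epsilon=v^Tu+\epsilon_0$ for some fixed $v$, with $\epsilon_0$ centered and independent of $(c,u)$. The residual $e=y-w^T\eta_m$ is $\tau$-sub-Gaussian, and $\lambda\|\eta_m\|^2\le n\tau^2$.

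*(C3)* For all $j,l$, $E(c_l\mid c_j)$ is linear in $c_j$.

Condition (C2) allows the image noise to be correlated with the regression error. If the two are independent and Gaussian, one can take $\tau^2=\max_m\{\mathrm{Var}(\epsilon)+\eta_m^T\Sigma_u\eta_m\}$.

Condition (C3) is a pairwise version of the linearity condition of Li (1991). It holds whenever the law of $c$ is unchanged by flipping the sign of any one coordinate, as in centered hidden Markov tree models. It also holds for $c_j=s_jz_j$, where $z$ is a correlated centered Gaussian vector and the activity pattern $s\in\{0,1\}^p$ is independent of $z$ but otherwise arbitrarily dependent.

Let $g_t(x)=\mathrm{sign}(x)(|x|-t)_+$, and let $w'$ be the image of another subject from the same source. Our instrument for coordinate $j$ is
$$\psi=g_t(w_j)-\mathbf 1\{|w'_j|>t\}\,w_j. \tag{1}$$
Define
$$q=P(|w_j|>t),\quad h(x)=Eg_t(x+u_j),\quad A=E(\psi w_j),\quad B=Eg_t(w_j)^2+qEw_j^2 .$$

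**Lemma 2.1** (validity). *Under (C1) and (C2), for every $t\ge0$,*
$$E(\psi e)=0,\quad E(\psi w_l)=E\{h(c_j)c_l\}-q\Sigma_{jl},\quad E\psi^2\le B,\quad E(\psi^2e^2)\le7B\tau^2 .$$
*Under (C3) in addition, $E(\psi w_l)=A\,\Sigma_{jl}/\Sigma_{jj}$.*

The denoised coefficient alone has covariance $q\,\mathrm{Cov}(u_j,e)$ with the residual. The second term in (1) cancels this quantity without estimating it. Under (C3), the instruments recover the covariance of the true images up to a rescaling of its rows.

*Computational algorithm.* The inputs are $k$, $K$ and $L$. Put
$$\ell=\log(npM),\quad \zeta^2=L^2\ell^4/n,\quad s=\lceil2^{17}K^5k\rceil,\quad T=\lceil64K^2\log n\rceil,$$
and let $\mathcal T=\{iL/n:0\le i\le3n\}$. The constants have not been optimized.

1. In each source, form $\lfloor n/4\rfloor$ disjoint pairs of subjects. For each $j$ and $t\in\mathcal T$, let $\hat A$ and $\hat B$ be the averages of $\psi w_j$ and of $g_t(w_j)^2+\mathbf 1\{|w_j'|>t\}w_j^2$. Choose the smallest $\hat t_{mj}\in\mathcal T$ at which $\hat F=\hat A/(\hat B+\zeta^2)^{1/2}$ reaches half of its maximum. Write $\psi_{mj}$ and $\hat A_{mj}$ for the values at $\hat t_{mj}$. If some maximum is not positive, return zero.

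2. Start from $\eta^{(0)}=0$. For $\nu=1,\dots,T$, take $n_\nu=\lfloor n/\{8(T-\nu+1)^2\}\rfloor$ unused pairs from each source and compute
$$x_{mj}=\eta^{(\nu-1)}_{mj}+\frac1{4Kn_\nu\hat A_{mj}}\sum_{\text{pairs}}\psi_{mj}\,\big(y-w^T\eta_m^{(\nu-1)}\big).$$
Here $(w,y)$ belongs to the first member of the pair. Let $\eta^{(\nu)}$ keep the $s$ rows of $x$ with the largest norms, or all rows if $s\ge p$. Return $\hat\eta=\eta^{(T)}$.

Each step uses at most $n/2$ subjects per source. With sorting in the first step, the cost is $O(nMp\log n)$ arithmetic operations for fixed $K$.

Let $F_{mj}(t)=A/(B+\zeta^2)^{1/2}$ be the population version of $\hat F$, and define
$$\Delta_*=\min_{m,j}\max_{t\in\mathcal T}\{F_{mj}(t)_+\}^2,\qquad R(\Delta)=\frac{\tau^2k\{1+M^{-1}\log(p/k)\}}{n\Delta}.$$

**Theorem 2.1** (statistical error). *Assume (C1)–(C3). There is a constant $C$, depending only on $K$, such that if $n\ge CkL^2\ell^4/\Delta_*$, then*
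$$E\{\mathcal L(\hat\eta)\mathbf 1_{\mathcal E}\}\le CR(\Delta_*)$$
*for an event $\mathcal E$ of probability at least $1-1/n$.*

The factor $k\{1+M^{-1}\log(p/k)\}/n$ is the usual multi-task rate (Lounici et al., 2011). The strength $\Delta_*$ depends only on the one-dimensional laws of the noisy coefficients. It vanishes for Gaussian images, for which $\eta$ is not identified. The theorem concerns the computed iterate, so there is no separate optimization error.

## 3 Multi-task learning with sparse images

We now add sparsity of the images.

*(C4)* For all $j$, $P(c_j\ne0)\le\pi$ and $\mathrm{Var}(u_j)\le\sigma^2$. Writing $\lambda=\pi a^2$, we also have $L^2\ge a^2+\sigma^2$.

Thus $a$ is a lower bound on the root mean square of an active coefficient. Put $\omega=\log(1/\pi)$, define the *contrast* $r=a^2/(2\sigma^2\omega)$, and set
$$\alpha(r)=\begin{cases}2-2r,&0<r\le1/3,\\[2pt] 1+\dfrac{(1-r)^2}{4r},&1/3\le r\le1,\\[6pt] 1,&r\ge1,\end{cases}\qquad \Delta=a^2\pi^{\alpha(r)} .$$
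Let $\Delta_-=\Delta=\lambda$ for $r>1$, and $\Delta_-=\Delta/\omega^4$ for $r\le1$.

### 3.1 Minimax rates

**Theorem 3.1** (upper bound). *Assume (C1)–(C4). There are constants $\pi_0,C>0$ such that, if $\pi\le\pi_0$ and $n\ge CkL^2\ell^4/\Delta_-$, then*
$$E\{\mathcal L(\hat\eta)\mathbf 1_{\mathcal E}\}\le CR(\Delta_-)$$
*for an event $\mathcal E$ of probability at least $1-1/n$. The constants depend only on $K$ and $r$. For $r>1$ they depend on $r$ only through a lower bound exceeding 1.*

The estimator is not given $\pi$, $a$, $\sigma$, $\tau$ or $\Sigma_u$.

**Theorem 3.2** (lower bound). *Let $\pi\le1/2$. There is a submodel of (C1)–(C4) in which the image law, $\Sigma_u=\sigma^2I$ and the error law are fixed and known, and $\epsilon$ is independent of $u$, with the following property. For every estimator there is an $\eta$ with $\max_m\|\eta_m\|\le\tau/L$ such that*
$$P\Big[\mathcal L\ge C^{-1}\min\{R(\Delta),\tau^2/L^2\}\Big]\ge\frac12,$$
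*where $C$ is an absolute constant. The same bound, with $K\lambda$ in place of $\Delta$, holds for any fixed laws of $(c,u)$ allowed by (C1)–(C2) and a suitable Gaussian error, even if the clean images are observed.*

By Markov's inequality, the two theorems determine the minimax rate in probability. It is $R(\Delta)$, up to constants for $r>1$ and up to $\omega^4$ for $r\le1$. For $r>1$ this is $R(\lambda)$, the rate for clean images with error scale $\tau$. For $r<1$ every estimator loses the polynomial factor $\pi^{1-\alpha(r)}$. At no contrast would knowledge of $\Sigma_u$ change the exponent.

**Remark 3.1.** The sample size condition is necessary up to logarithms in the following sense. If $n\le kL^2/\Delta$, Theorem 3.2 shows that no estimator improves on the zero estimator by more than a constant factor over $\max_m\|\eta_m\|\le\tau/L$.

We next compare with moment correction, after giving it both the covariance and the true support $\mathcal S$. Let $W_m$ be the matrix of noisy images in source $m$, restricted to $\mathcal S$, and put
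$$\tilde\eta_{m,\mathcal S}=(W_m^TW_m/n-\sigma^2I)^{-1}W_m^Ty_m/n .$$
This is the unpenalized, unconstrained form of the criterion of Ma and Kundu (2021) on $\mathcal S$.

**Proposition 3.1** (moment correction). *In the submodel of Theorem 3.2, let $|\mathcal S|=k$ and $n\ge C(k+\log M)L^4/\lambda^2$, with $C$ an absolute constant. Then, with probability at least $3/4$,*
$$\mathcal L(\tilde\eta)\ge\frac{\tau^2k(\lambda+\sigma^2)}{Cn\lambda^2}\ge\frac{\tau^2k}{2Cr\omega\,n\,a^2\pi^2}.$$

Moment correction therefore has exponent 2, whereas $\alpha(r)<2$ for every $r>0$. For example, in a two-dimensional image a curve meets a fraction of order $p^{-1/2}$ of the finest wavelets. With $\pi=p^{-1/2}$ and a fixed $r>1$, the two error bounds differ by a factor $\sqrt p$, up to logarithms.

### 3.2 Images without linear pairwise regressions

Call $c$ a *Gaussian scale mixture* if, given some latent variable, it is centered Gaussian with covariance $D\Gamma D$. Here $D$ is a nonnegative diagonal matrix and $\Gamma$ is a correlation matrix with $\Gamma\preceq KI$. Both may depend on the latent variable in any way.

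**Theorem 3.3** (general dependence). *Assume (C1), (C2) and (C4). There are constants $r_0,\pi_0,C$, depending only on $K$, with the following property. Let $\pi\le\pi_0$ and $n\ge CkL^2\ell^4/\lambda$, and suppose that either*

*(i) in every source $c$ is a Gaussian scale mixture, and $r\ge r_0$; or*

*(ii) $r\ge r_0k$, with no further restriction on the dependence.*

*Then the same estimator satisfies $E\{\mathcal L(\hat\eta)\mathbf 1_{\mathcal E}\}\le CR(\lambda)$ for an event $\mathcal E$ of probability at least $1-1/n$.*

By the last sentence of Theorem 3.2, this rate is optimal for each such image law.

## 4 Discussion

For sparse images, the ratio of signal variance to noise variance does not measure the difficulty of regression. What matters is the size of the active coefficients relative to $\sigma\sqrt{2\log(1/\pi)}$. Above this level, and under our conditions, image noise affects the rate only through the residual scale $\tau$.

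The results have limits. The cancellation in (1) uses Gaussian noise, whereas moment correction also works for sub-Gaussian noise. Every coefficient must contribute non-Gaussian information, which coarse-scale coefficients may fail to do. Condition (C1) may require rescaling the subbands, in which case the loss and $\sigma$ refer to the rescaled coordinates. The gain from pooling assumes independent sources, so repeated visits by the same subjects are covered only one visit at a time. We have not closed the logarithmic gap for $r\le1$, located the transition without (C3), or studied the algorithm numerically.

## Supplementary Materials

The symbols $C$, $\lesssim$ and $\gtrsim$ hide constants with the dependence allowed in the statement being proved. For a fixed coordinate, write $N^2=B+\zeta^2$ and $F^*=\max_{\mathcal T}F$.

### S1. Two tools

**(T1)** Let $X_1,\dots,X_d$ be independent centered random vectors whose lengths have sub-exponential norm at most $b$. Put $v_1^2=\sum_iE\|X_i\|^2$ and $v_2^2=\max_{\|v\|=1}\sum_iE(v^TX_i)^2$. For $z>0$, with probability at least $1-4\exp(-z)$,
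$$\Big\|\sum_iX_i\Big\|\lesssim v_1+v_2\sqrt z+bz\log(d+1).$$
This is Theorem 4 of Adamczak (2008), combined with the standard bound for the sub-exponential norm of a maximum.

**(T2)** If $|X|\le2|w_j|$ and $Y$ is $\upsilon$-sub-Gaussian, then $E(X^2Y^2)\lesssim\upsilon^2\ell\,(EX^2+\zeta^2)$. To see this, split at $|Y|=C\upsilon\sqrt\ell$. By Cauchy–Schwarz, the tail contributes $O(L^2\upsilon^2/n)$.

### S2. Proof of Lemma 2.1

Let $\sigma_j^2=\mathrm{Var}(u_j)$ and $Z=u_j/\sigma_j$. If $\sigma_j=0$, omit the terms in $Z$ below. By (C2), we can write $e=bZ+e'$, where $e'$ is centered and independent of $(c,u_j,w')$, and $b^2+Ee'^2\le\tau^2$. Stein's lemma gives
$$E(\psi Z)=\sigma_jq-q\sigma_j=0 .$$
Hence $E(\psi e)=0$. The same decomposition gives $E(\psi u_l)=0$, so
$$E(\psi w_l)=E(\psi c_l)=E\{h(c_j)c_l\}-q\Sigma_{jl}.$$
Under (C3), $E(c_l\mid c_j)=c_j\Sigma_{jl}/\Sigma_{jj}$, which gives the last assertion.

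The two terms subtracted in (1) have the same sign. Therefore $|\psi|\le|w_j|$ and $\psi^2\le g_t(w_j)^2+\mathbf 1\{|w_j'|>t\}w_j^2$, so that $E\psi^2\le B$. For Lipschitz $f$, Gaussian integration by parts gives
$$E(f^2Z^2)=Ef^2+2E(ff'Z)\le Ef^2+\tfrac12E(f^2Z^2)+2Ef'^2 .$$
Apply this to $f(Z)=g_t(c_j+\sigma_jZ)$, and use $E(w_j^2Z^2)\le3Ew_j^2$. We obtain
$$E(\psi^2Z^2)\le2Eg_t(w_j)^2+4\sigma_j^2q+3qEw_j^2\le7B .$$
Finally, $E(\psi^2e^2)=b^2E(\psi^2Z^2)+E\psi^2\,Ee'^2\le7B\tau^2$. ∎

### S3. The selected thresholds

**Lemma S1.** *Suppose that $\zeta^2\le\Delta_*$ and $n\ge C$. On an event $\mathcal E$ of probability at least $1-1/n$, determined by Step 1, the following hold for all $m,j$:*

- *$F(\hat t)\ge F^*/3$;*
- *$1/2\le\hat A(\hat t)/A(\hat t)\le2$;*
- *$\hat t\le t$ for every $t\in\mathcal T$ with $F(t)\ge2F^*/3$.*

*Proof.* The summands of $\hat A$ and $\hat B$ have sub-exponential norm $O(L^2)$. By (T2), their second moments are $O(L^2\ell N^2)$. Apply (T1) with $z=3\ell$ and take a union bound. With probability at least $1-1/n$, for all $m,j,t$,
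$$|\hat A-A|+|\hat B-B|\lesssim LN\ell/\sqrt n+L^2\ell^2/n\lesssim N\zeta/\ell .$$
Since $\ell$ is large, the left side is at most $N\zeta/100$. It follows that $|\hat F-F|\le(|F|+\zeta)/50$.

As $\zeta\le F^*$, the maximum of $\hat F$ lies between $0.96F^*$ and $1.04F^*$. Thus $\hat F(\hat t)\ge0.48F^*$, which forces $F(\hat t)\ge F^*/3$. At $\hat t$ we then have $|\hat A-A|\le NF^*/100\le3A/100$. Finally, $F(t)\ge2F^*/3$ implies $\hat F(t)\ge0.63F^*$, which exceeds half the maximum. ∎

### S4. Proof of Theorem 2.1

By Lemma 2.1, $A=E(\psi c_j)\le(B\Sigma_{jj})^{1/2}$. Hence
$$F\le\Sigma_{jj}^{1/2}\quad\text{and}\quad\Delta_*\le K\lambda\le KL^2. \tag{2}$$
The sample size condition says that $k\zeta^2/\Delta_*\le1/C$. It implies the hypotheses of Lemma S1 and $n\ge8T^2$.

Condition on an outcome of Step 1 in $\mathcal E$, and let $G_m$ have entries $E(\psi_{mj}w_l)$. For later use, we prove the bound with (C3) replaced by the following condition.

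$(\star)$ For each $m$, $G_m=\mathrm{diag}(\kappa_m)(\Sigma_m-\Psi_m)$, where $\kappa_m$ has positive entries. Every principal submatrix of $\Psi_m$ of order at most $3s$ has operator norm at most $\lambda/(64K)$.

By Lemmas 2.1 and S1, (C3) implies $(\star)$ with $\Psi_m=0$.

Fix an iteration. Put $\delta=\eta^{(\nu-1)}-\eta$, $J=T-\nu+1$ and $\gamma=1/(4K)$. Given the earlier batches, Lemma 2.1 yields
$$x_m-\eta_m=\delta_m-\gamma\,\mathrm{diag}(\hat A_m)^{-1}G_m\delta_m+\gamma\xi_m, \tag{3}$$
where $\xi_{mj}$ is the centered average of $n_\nu\ge n/(16J^2)$ independent copies of $X=\psi_{mj}(e-w^T\delta_m)/\hat A_{mj}$.

*The stochastic term.* Lemma S1 gives $\hat A_{mj}\gtrsim N\sqrt{\Delta_*}\ge\zeta\sqrt{\Delta_*}$. By Lemma 2.1 and (T2),
$$EX^2\lesssim(\tau^2+L^2\ell\|\delta_m\|^2)/\Delta_* .$$
The sub-exponential norm of $X$ is at most a constant times
$$\frac{L(\tau+L\|\delta\|)}{\zeta\sqrt{\Delta_*}}=\frac{\sqrt n\,(\tau+L\|\delta\|)}{\ell^2\sqrt{\Delta_*}} .$$
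Apply (T1) to row $j$ of $\xi$, which is a sum of $Mn_\nu$ independent vectors. With probability at least $1-4\exp(-z)$, its squared norm $V_j$ is at most
$$f(z)=\frac C{n\Delta_*}\Big[J^2\big\{\tau^2(M+z)+L^2\ell\|\delta\|^2(1+z)\big\}+J^4(\tau^2+L^2\|\delta\|^2)\frac{z^2}{\ell^2}\Big].$$
Let $z_0=\log(p/k)\in[1,\ell]$. Since $f$ is a quadratic with nonnegative coefficients,
$$E\{V_j-f(z_0)\}_+\le\int_{z_0}^\infty4\exp(-z)f'(z)\,dz\lesssim(k/p)f(z_0).$$
For any set $U$ of at most $3s$ rows, $\|\xi_U\|^2\le3sf(z_0)+\sum_j\{V_j-f(z_0)\}_+$. Using $J\lesssim\ell$, we conclude that
$$E\max_{|U|\le3s}\|\xi_U\|^2\lesssim kf(z_0)\lesssim J^4MR(\Delta_*)+\frac{k\zeta^2}{\Delta_*}\|\delta\|^2. \tag{4}$$
No independence across $j$ has been used.

*Contraction.* Put $\Lambda_{mj}=\hat A_{mj}/\kappa_{mj}$ and $\|\delta\|_\Lambda^2=\sum_{m,j}\Lambda_{mj}\delta_{mj}^2$. Regard $\Lambda_m$ as a diagonal matrix. The diagonal of $(\star)$ and Lemma S1 give $\lambda/4\le\Lambda_{mj}\le4K\lambda$. Thus the eigenvalues of $\Lambda_m^{-1/2}\Sigma_m\Lambda_m^{-1/2}$ lie in $[1/(4K),4K]$.

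With $\mu=1/(16K^2)$, the map $I-\gamma\Lambda_m^{-1}\Sigma_m$ therefore has norm at most $1-\mu$ in $\|\cdot\|_\Lambda$. Restricted to at most $3s$ coordinates, $\gamma\Lambda_m^{-1}\Psi_m$ has norm at most $\mu/4$. Let $\mathcal S_\nu$ be the set of rows kept at iteration $\nu$, with $\mathcal S_0$ empty, and let $U=\mathcal S_\nu\cup\mathcal S_{\nu-1}\cup\mathcal S$. Then (3) gives
$$\|(x-\eta)_U\|_\Lambda\le(1-3\mu/4)\|\delta\|_\Lambda+\gamma\|\xi_U\|_\Lambda. \tag{5}$$

*Projection.* We have $\eta^{(\nu)}-\eta=(x-\eta)_{\mathcal S_\nu\cup\mathcal S}-x_{\mathcal S\setminus\mathcal S_\nu}$. If any row is discarded, it is no larger than each of the at least $s-k$ kept rows outside $\mathcal S$. On those rows $x=x-\eta$. Hence
$$\|x_{\mathcal S\setminus\mathcal S_\nu}\|^2\le\frac k{s-k}\|(x-\eta)_U\|^2 .$$
The weights $\Lambda_{mj}$ vary by a factor of at most $16K$, so our choice of $s$ gives
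$$\|\eta^{(\nu)}-\eta\|_\Lambda\le(1+\mu/4)\|(x-\eta)_U\|_\Lambda. \tag{6}$$

Let $d_\nu^2=E\|\eta^{(\nu)}-\eta\|_\Lambda^2$. Combine (4)–(6) by Minkowski's inequality, with $k\zeta^2/\Delta_*$ sufficiently small:
$$d_\nu\le(1-\mu/4)d_{\nu-1}+C(T-\nu+1)^2\{\lambda MR(\Delta_*)\}^{1/2}.$$
The series $\sum_JJ^2(1-\mu/4)^{J-1}$ converges, and $(1-\mu/4)^T\le1/n$. Moreover $d_0^2\le4KMn\tau^2$ by (C2), and $\tau^2/n\lesssim\lambda R(\Delta_*)$ by (2). Therefore $d_T^2\lesssim\lambda MR(\Delta_*)$, and the result follows from $\Lambda_{mj}\ge\lambda/4$. ∎

### S5. Proof of Theorem 3.1

By Theorem 2.1, it suffices to show that $\Delta_*\gtrsim\Delta_-$ when $\pi$ is small and $k\zeta^2\le\Delta_-/50$. Fix a coordinate, and write $\lambda_j=\Sigma_{jj}$, $\sigma_j^2=\mathrm{Var}(u_j)$ and $Q=E\{c_jh(c_j)\}$.

The function $h$ is odd, nondecreasing and 1-Lipschitz, and $|x-h(x)|\le t$. In particular $h(x)^2\le xh(x)\le x^2$. Lemma 2.1 and the Gaussian Poincaré inequality give
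$$A=Q-q\lambda_j,\qquad B\le Q+q(\lambda_j+2\sigma_j^2). \tag{7}$$
The mesh of $\mathcal T$ is at most $\zeta$, and $\zeta\le a\sqrt{\pi/k}$.

*Case 1: $\sigma_j^2\le a^2/(2r_1\omega)$ for some $r_1>1$.* Take a grid point $t\in[a/\sqrt{r_1},\,a/\sqrt{r_1}+\zeta]$. Then $P(|u_j|>t)\le\pi$, so $q\le2\pi$. By sparsity,
$$Q\ge\lambda_j-tE|c_j|\ge\lambda_j-t\sqrt{\pi\lambda_j}\ge\lambda_j(1-t/a).$$
For small $\pi$, (7) now gives
$$A\ge\lambda_j(1-r_1^{-1/2}-3\sqrt\pi),\qquad N^2\le\lambda_j(1+2\pi+2/\omega+1/50)\le1.2\lambda_j. \tag{8}$$
Thus $F(t)^2\gtrsim\lambda$. Taking $r_1=r$ proves the theorem for $r>1$. For $r\le1$, taking $r_1=4$ handles every coordinate with $\sigma_j^2\le a^2/(8\omega)$.

*Case 2: $r\le1$ and $\sigma_j^2>a^2/(8\omega)$.* Rescale so that $\sigma_j=1$. Then $2r\omega\le a^2<8\omega$, and $\lambda_j\le8K\pi\omega\le1$ for small $\pi$. Define
$$\theta=\min\Big\{4r,\frac{(1+r)^2}{4r}\Big\},\qquad\beta=1+(\sqrt\theta-\sqrt r)^2 .$$
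Checking $r\le1/3$ and $r\ge1/3$ separately shows that, with $\alpha=\alpha(r)$,
$$r\le\theta\le\alpha,\qquad\beta\le\alpha,\qquad\beta<1+\theta,\qquad2\beta-\theta=\alpha. \tag{9}$$
Put $a_0=\sqrt{2r\omega}$ and $t_0=\sqrt{2\theta\omega}$. For small $\pi$ we have $2\le a_0\le t_0\le2L$, and there is a grid point $t\in[t_0,t_0+1/t_0]$.

Let $H(x)=P(|x+Z|>t)$ with $Z$ standard normal, so that $h'=H$ and $q=EH(c_j)$. On $x\ge0$, $H$ is increasing and lies between $\bar\Phi(t-x)$ and $2\bar\Phi(t-x)$, where $\bar\Phi$ is the normal tail function. The normal hazard rate at $z$ is at most $1+z_+$. Consequently $H(x+1/t)\lesssim H(x)$ for $x\ge0$, and so
$$h(x)\ge H(x-1/t)/t\gtrsim H(x)/t\qquad(x\ge1/t). \tag{10}$$
Treating $|x|\le1/t$ separately, we get $H(x)\lesssim t^2xh(x)+H(0)$ for all $x$. Also $H(0)\le\pi^\theta$ and $\zeta^2\le\Delta_-\le\pi^\theta$. Together with (7), this gives
$$q\lesssim t^2Q+\pi^\theta,\qquad N^2\lesssim t^2Q+\pi^\theta. \tag{11}$$

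To bound $Q$ from below, put $a_1=a_0-1/t$. Since $Ec_j^2\ge\pi a_0^2$ and $P(c_j\neq0)\le\pi$,
$$E\big(c_j^2\mathbf 1\{|c_j|>a_1\}\big)\ge\pi(a_0^2-a_1^2)\ge\pi a_0/t .$$
The function $h$ is convex on $[0,\infty)$, so $h(x)/x$ is increasing there. By (10) and Mills' ratio,
$$Q\ge\frac{h(a_1)}{a_1}\cdot\frac{\pi a_0}t\gtrsim\frac{\pi H(a_0)}{t^2}\gtrsim\frac{\pi\exp\{-(t-a_0)^2/2\}}{t^3}\gtrsim\frac{\pi^\beta}{t^3}. \tag{12}$$

Now $q\lambda_j\lesssim\pi\omega(t^2Q+\pi^\theta)$. As $t^2\asymp\omega$ and $\beta<1+\theta$, this is at most $Q/2$ for small $\pi$. Hence $A\ge Q/2$, and (9), (11) and (12) give
$$F(t)^2\gtrsim\min\{Q/t^2,\ Q^2/\pi^\theta\}\gtrsim\pi^\alpha/\omega^3 .$$
In the original units this is $\sigma_j^2\pi^\alpha/\omega^3\ge\Delta_-/8$. ∎

### S6. Proof of Theorem 3.3

Case 1 of S5 did not use (C3), and it gives $\Delta_*\gtrsim\lambda$. It remains to verify $(\star)$ on $\mathcal E$.

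Take $r_0\ge25$ and $r_1=r$. For small $\pi$, (8) and (2) show that the grid point in Case 1 has $F(t)\ge\frac23\sqrt{\lambda_j}\ge\frac23F^*$. Lemma S1 therefore gives
$$\hat t\le\bar t:=a\big(r^{-1/2}+\sqrt{\pi/k}\big),\qquad F(\hat t)\ge\tfrac29\sqrt{\lambda_j}.$$
At $\hat t$ we have $A\le(1-q)\lambda_j$ and $N^2\ge q\lambda_j$. Thus $1-q\ge\frac29\sqrt q$, which implies $1-q\ge1/7$.

Write $h(c)$ for the vector with entries $h_j(c_j)$ at the selected thresholds. By Lemma 2.1,
$$G_m=\mathrm{diag}(1-q_j)\Sigma-\Phi,\qquad\Phi=E[\{c-h(c)\}c^T].$$
So $(\star)$ holds with $\kappa_j=1-q_j$, provided the principal submatrices of $\Phi$ of order at most $3s$ have norm at most $\lambda/(448K)$.

In case (i), apply Stein's lemma given the latent variable. It yields $\Phi=E\{\mathrm{diag}(o_jD_j)\Gamma D\}$, where $o_j$ is the conditional probability that $|w_j|\le\hat t_j$. The bound on a normal density gives $o_jD_j\le\bar t\,\mathbf 1\{D_j>0\}$. For unit vectors $v,v'$,
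$$|v^T\Phi v'|\le K\,E\{\|\mathrm{diag}(o_jD_j)v\|\,\|Dv'\|\}\le K(\pi\bar t^2)^{1/2}(K\lambda)^{1/2}=K^{3/2}\lambda\bar t/a .$$

In case (ii), use $|c_j-h_j(c_j)|\le\bar t\,\mathbf 1\{c_j\ne0\}$. For unit vectors supported on at most $3s$ coordinates, Cauchy–Schwarz gives
$$|v^T\Phi v'|\le(3s\pi\bar t^2)^{1/2}(K\lambda)^{1/2}=(3sK)^{1/2}\lambda\bar t/a .$$
In both cases the bound is at most $\lambda/(448K)$ once $r_0$ is large and $\pi_0$ is small. ∎

### S7. Proof of Theorem 3.2

Let the coordinates of $c$ be independent, equal to $\pm a$ with probability $\pi/2$ each and zero otherwise. Let $u\sim N(0,\sigma^2I)$ and $\epsilon\sim N(0,\tau^2/2)$ be independent.

Form $k$ blocks of $d=\lfloor p/k\rfloor$ rows. Independently in each block, choose one row of $\eta$ uniformly and fill it with independent random signs times $\delta$. All other rows are zero. Take
$$k\delta^2=\min\{R(\Delta)/C_1,\ \tau^2/(2L^2)\},$$
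with $C_1$ a large absolute constant. Then (C1)–(C4) hold, and $a\delta\le\tau$.

*Small balls.* Fix any matrix. Two possible values of a block that both lie within squared distance $M\delta^2/8$ of it must use the same row and differ in at most $M/8$ signs. By Hoeffding's inequality, a given block is this close with probability at most $d^{-1}\exp(-M/4)$.

A total squared distance of at most $kM\delta^2/16$ requires at least $k/2$ such blocks. Its prior probability is therefore at most $p_0=2^k\{d^{-1}\exp(-M/4)\}^{k/2}$. Since $d\ge2^{10}$,
$$\log(1/p_0)\ge4\log2,\qquad\log(1/p_0)\gtrsim k\{M+\log(p/k)\}. \tag{13}$$

*Information.* The marginal laws of $w$ and of $y$ are the same for every $\eta$ in the prior. Use their product as a reference law. The mutual information $I$ between $\eta$ and the data is then at most $nM$ times the mutual information $I(w;y)$ at a fixed $\eta_m$. By the chain rule, the independence of the coordinates, and data processing,
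$$I(w;y)\le k\,I(w_1;\delta c_1+\epsilon).$$

Let $\varrho_\pm=P(c_1=\pm a\mid w_1)$, and let $f_0,f_\pm$ be the densities of $\epsilon$ and $\epsilon\pm\delta a$. The conditional and marginal densities of $\delta c_1+\epsilon$ differ by $\sum_\pm(\varrho_\pm-\pi/2)(f_\pm-f_0)$. The marginal density is at least $f_0/2$. Bounding relative entropy by the $\chi^2$ divergence gives
$$I(w_1;\delta c_1+\epsilon)\le8\{\exp(2\delta^2a^2/\tau^2)-1\}E\varrho_+^2\lesssim(\delta^2a^2/\tau^2)E\varrho_+^2 .$$

Next, $E\varrho_+^2=(\pi/2)E(\varrho_+\mid c_1=a)$. On $c_1=a$, with $w_1=a+\sigma Z$, Bayes' rule gives
$$\varrho_+\le\min\big[1,\ \pi\exp\{a^2/(2\sigma^2)+aZ/\sigma\}\big].$$
For $z\in[0,1]$, use $\min(1,x)\le x^z$ to obtain $E\varrho_+^2\le\pi^{1+z-rz(1+z)}$. The maximum of this exponent over $[0,1]$ is $\alpha(r)$, attained by truncating $(1-r)/(2r)$ to $[0,1]$. Therefore
$$I\lesssim nMk\delta^2\Delta/\tau^2\le k\{M+\log(p/k)\}/C_1 .$$

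*Conclusion.* The distance form of Fano's inequality (Duchi and Wainwright, 2013) bounds the probability of $\mathcal L\le k\delta^2/16$ by $(I+\log2)/\log(1/p_0)$. By (13), this is at most $1/2$ for large $C_1$.

For the last assertion, use the same prior and error law with $K\lambda$ in place of $\Delta$. Condition (C2) holds because $\Sigma_u\preceq L^2I$. Reveal $(c,u)$ and compare with the law at $\eta=0$. This gives $I\le nMkK\lambda\delta^2/\tau^2$, and the argument ends as before. ∎

### S8. Proof of Proposition 3.1

By the sub-Gaussian sample covariance bound (Vershynin, 2018, Section 4.6), with probability at least $0.9$ every $W_m^TW_m/n$ is within $\lambda/2$ of $(\lambda+\sigma^2)I$ in operator norm. Work on this event, and put $\hat\Gamma_m=W_m^TW_m/n-\sigma^2I$. Given the images and their noise, the vectors $\tilde\eta_{m,\mathcal S}$ are independent and Gaussian, with covariances
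$$\frac{\tau^2}{2n}\hat\Gamma_m^{-1}\,\frac{W_m^TW_m}n\,\hat\Gamma_m^{-1}\succeq\frac{\tau^2(\lambda+\sigma^2)}{9n\lambda^2}I .$$
By Anderson's inequality, $M\mathcal L(\tilde\eta)$ is stochastically at least this scalar times a $\chi^2_{kM}$ variable. That variable exceeds $kM/C$ with probability at least $0.9$. The second inequality follows from $\lambda=\pi a^2$ and $\sigma^2=a^2/(2r\omega)$. ∎
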